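# A Sharp Approximation Threshold for Interval Nominations in Passive Nonlinear Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary flows in gas and water networks in which the supply or demand of each node may be chosen from an interval. The task is to make the range of the node potentials as narrow as possible. For a linear pipe law this is a linear program. We determine its approximability for nonlinear laws. In a passive network without flow bounds, a single convex program yields a range of at most twice the optimum. For power laws with a fixed rational exponent this gives a polynomial-time $(2+\varepsilon)$-approximation. Conversely, for every odd nonlinear pipe law, however close to linear, every factor below two is NP-hard, even on planar networks of identical pipes. In additive form, the upper bound extends to individual potential bounds and to continuously adjustable additive compressors, and its constant is again optimal unless P = NP. We also show that the minimum total slack in the pipe equations can be approximated within the number of arcs $|E|$, whereas a factor $|E|^{1-\varepsilon}$ is NP-hard.

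**Keywords:** Nonlinear Network Flow; Interval Nominations; Hardness of Approximation.

## 1 Introduction

In a gas or water network, the flow through a pipe is a nonlinear function of the potentials (squared pressures or heads) at its ends. An operator has to decide whether a *nomination*, that is, a vector of supplies and demands, can be transported within given potential bounds. If the nomination and all active elements are fixed, the flow solves a convex program of Maugis [9] and Collins et al. [3]. Fügenschuh and Humpola [5] build on this and compare three slack relaxations of the feasibility problem. Two of them allow a local solver to certify infeasibility.

Their analysis stops where the operator has a continuous choice. They point out that their relaxations cannot prove infeasibility if compressors are continuously adjustable. Their last section introduces *interval nominations*, where the injection of each node may be selected from an interval. They report that the relaxation of the variable bounds fails in this case, and propose to relax flow conservation instead. This raises the question of how much a convex program, or any efficient method, can achieve once such choices are present.

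We answer this question with the potentials as the measure of quality. Consider a passive network without flow bounds, and let $\sigma^*$ be the smallest potential range among all nominations in the intervals. We show that the program of Maugis, with intervals in place of its balance equations, finds a range of at most $2\sigma^*$ (Theorems 2 and 3). Our main result is that this cannot be improved (Theorem 4). For *every* odd nonlinear pipe law it is NP-hard to approximate $\sigma^*$ within any constant below two, even on planar networks of identical pipes. The threshold thus jumps from one to two as soon as the law is not linear. In particular, no relaxation that decides interval nominations exactly is solvable in polynomial time unless P = NP.

The upper bound follows from a proximity theorem, which also covers individual potential bounds and continuous active elements with an additive effect (Theorem 1). It gives a certificate of infeasibility for these models, and its constant is optimal unless P = NP (Theorem 5). Finally, we consider the third relaxation of [5], which was found there to be nonconvex. We determine its approximability up to a factor $|E|^{\varepsilon}$ (Theorem 6).

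For a survey of potential-based flows we refer to Pfetsch et al. [10]. Groß et al. [6] solve the case of one entry and one exit and prove NP-hardness in the presence of switches. Börner et al. [2] derive cut inequalities that are necessary for a common potential range. The closest work on intervals asks whether *all* nominations in a box are feasible. Vuffray, Misra, and Chertkov [13] reduce this to two scenarios when nodes with prescribed potentials absorb the imbalance. Thürauf [12] proves coNP-hardness for bookings. We know of no earlier approximation guarantee or threshold for the question whether *some* nomination is feasible.

Our lower bound needs a planar pipe network that nearly computes the maximum of two potentials. Scellier and Mishra [11] compute with resistor networks by means of diodes and amplifiers; see also [14]. We have neither element, but we use their idea of scaling conductances from layer to layer. The accumulation of a small nonlinear bias over many layers is familiar from $p$-harmonic measure [8], and our array of nodes is a monotone difference scheme in the sense of Crandall and Lions [4].

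## 2 Mathematical Background

### 2.1 Convex Programming

At a minimizer of a differentiable convex function under linear constraints, the Karush-Kuhn-Tucker (KKT) conditions hold.

We also use the ellipsoid method [7] in the following form. Let a convex function be computable to any precision in polynomial time, and let it have a Lipschitz constant of polynomial encoding length on a rational polytope. Then a rational point of the polytope whose value is within $\eta$ of the minimum can be found in time polynomial in the input size and $\log(1/\eta)$.

### 2.2 Planar Satisfiability

A formula in conjunctive normal form is *monotone* if each clause has only positive or only negative literals. Its *incidence graph* joins each clause to its variables. De Berg and Khosravi [1] prove that satisfiability is NP-hard for monotone formulas with at most three literals per clause and a planar incidence graph.

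We may assume that this graph is connected, because two components can be joined by a positive clause that contains one variable from each and one new variable. By repeating literals, which creates parallel edges, we may also assume that each clause has exactly three.

## 3 Transmission Networks with Interval Data

### 3.1 Pipes and Active Elements

A network is a connected directed graph $G=(V,E)$, in which parallel arcs are allowed. Paths are simple, ignore arc directions, and may consist of a single node.

A *law* is a continuous, strictly increasing bijection of $\mathbb R$. Each arc $e$ has a law $\Phi_e$. The standard examples are the *power laws* $\Phi_e(q)=\alpha_e q|q|^k$ with $\alpha_e>0$, where $k=1$ for gas and $k=0.852$ for water. An active element adds an adjustable term $y_e$ to the potential loss of its arc. This term is nonpositive for a compressor and nonnegative for a regulator.

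### 3.2 The Model

A *state* is a tuple $(q,\pi,y,s)$ that satisfies

$$\Phi_e(q_e)+y_e=\pi_v-\pi_w\qquad\forall\, e=(v,w)\in E,\tag{3.1a}$$

$$\sum_{e\in\delta^+(v)}q_e-\sum_{e\in\delta^-(v)}q_e=s_v\qquad\forall\, v\in V.\tag{3.1b}$$

Given finite bounds, a state is *admissible* if $\underline s\le s\le\overline s$ and $\underline y\le y\le\overline y$. It is *feasible* if in addition $\underline\pi\le\pi\le\overline\pi$. The network is *passive* if $\underline y=\overline y=0$. Fixed settings of active elements can be absorbed into the laws.

The model has no valves and no flow bounds. The height factors $\gamma_e$ of [5], whose product around every cycle is one, can be removed by rescaling. Choose $h_v>0$ with $h_w=h_v\gamma_e$ for all $e=(v,w)$, multiply the equation of $e$ by $h_v$, and use the potentials $h_v\pi_v$.

We assume $\sum_v\underline s_v\le0\le\sum_v\overline s_v$, since otherwise there is no admissible state. We distinguish two cases and define a node set $F$ in each.

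- If one of the two sums is zero, only one nomination is possible. We call the instance *rigid*, shrink the intervals to this nomination, and put $F:=\{r\}$ for a node $r$ that minimizes $\overline\pi_r-\underline\pi_r$.
- Otherwise we put $F:=\{v:\underline s_v<\overline s_v\}$.

The *spread* of a vector is $\operatorname{spr}(\pi):=\max_v\pi_v-\min_v\pi_v$. We define

$$\sigma^*:=\min\{\operatorname{spr}(\pi):(q,\pi,y,s)\text{ is admissible}\}.\tag{3.2}$$

The minimum exists because, up to a shift of $\pi$, the admissible states of spread at most a given number form a compact set. If all nodes have the same potential bounds, a feasible state exists if and only if these bounds are at least $\sigma^*$ apart. For linear laws, (3.2) is a linear program.

### 3.3 Comparing Two States

The next lemma combines the path argument of [13, Theorem 3] with the no-gain property of resistor networks [15].

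**Lemma 1.** *Let $(q,\pi,y,s)$ and $(q',\pi',y',s')$ be states. Let $B\subseteq V$ be nonempty and contain every node $u$ with $s_u>s'_u$. Then every node $v$ has a path $P$ to some $u\in B$ such that*

$$\pi_v-\pi'_v\le\pi_u-\pi'_u+\sum_{e\in P}|y_e-y'_e|.$$

*Proof:* Put $d:=\pi-\pi'$. For an arc $e=(a,b)$ we have
$$d_a-d_b=\Phi_e(q_e)-\Phi_e(q'_e)+y_e-y'_e.$$
Allow $e$ to be traversed forwards if $q_e\le q'_e$, and backwards if $q_e\ge q'_e$. An allowed step lowers $d$ by at most $|y_e-y'_e|$. It therefore suffices to show that the set $U$ of nodes reachable from $v$ meets $B$.

This is clear if $U=V$. Otherwise some arc joins $U$ to its complement. All arcs leaving $U$ have $q_e>q'_e$, and all arcs entering $U$ have $q_e<q'_e$. Summing (3.1b) over $U$ gives $\sum_{u\in U}s_u>\sum_{u\in U}s'_u$, so $U$ meets $B$. □

We record two consequences. The first is obtained by letting $B$ run through the single nodes. In the second, $B$ is any nonempty node set.

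$$s=s'\ \Longrightarrow\ \operatorname{spr}(\pi-\pi')\le\|y-y'\|_1,\tag{3.3}$$

$$s\le s'\text{ on }V\setminus B,\ \ \pi\le\pi'\text{ on }B\ \Longrightarrow\ \pi_v\le\pi'_v+\|y-y'\|_1\quad\forall\,v\in V.\tag{3.4}$$

## 4 A Convex Program for Interval Data

### 4.1 Existence of a Solution

Fix *set-points* $m\in\mathbb R^V$ and settings $y^\circ$ with $\underline y\le y^\circ\le\overline y$. We consider the problem

$$\min_{q,s}\ \sum_{e\in E}\int_0^{q_e}\bigl(\Phi_e(t)+y^\circ_e\bigr)\,\mathrm dt-\sum_{v\in V}m_vs_v\quad\text{s.t. (3.1b) and }\underline s\le s\le\overline s.\tag{4.1}$$

Its constraints can be satisfied because $G$ is connected. After eliminating $s$, the objective is strictly convex and coercive. Hence there is a unique minimizer $(q^\circ,s^\circ)$.

Let $\pi^\circ$ be multipliers of (3.1b). The KKT conditions for $q$ are (3.1a), so $(q^\circ,\pi^\circ,y^\circ,s^\circ)$ is an admissible state. The conditions for $s$ say that $s^\circ$ minimizes $\sum_v(\pi^\circ_v-m_v)s_v$ over the box, that is,

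$$\pi^\circ_v>m_v\Rightarrow s^\circ_v=\underline s_v,\qquad\pi^\circ_v<m_v\Rightarrow s^\circ_v=\overline s_v.\tag{4.2}$$

In the rigid case we shift $\pi^\circ$ so that $\pi^\circ_r=m_r$. We call the result a *set-point state*. Condition (4.2) describes a local control rule: each node holds its potential at the set-point until its injection reaches a limit.

### 4.2 Distance to the Feasible Region

**Lemma 2.** *Let $(q,\pi,y,s)$ be admissible and $v\in V$. There are paths $P,P'$ from $v$ to nodes $u,u'\in F$ such that*

$$m_{u'}-\pi_{u'}-\sum_{e\in P'}|y^\circ_e-y_e|\ \le\ \pi^\circ_v-\pi_v\ \le\ m_u-\pi_u+\sum_{e\in P}|y^\circ_e-y_e|.$$

*Proof:* In the rigid case, apply Lemma 1 with $B=\{r\}$ to the two states in both orders.

Otherwise let $B:=\{u:s^\circ_u>\underline s_u\}\subseteq F$. This set is nonempty because $\sum_u\underline s_u<0=\sum_us^\circ_u$. It contains every node with $s^\circ_u>s_u$, and (4.2) gives $\pi^\circ\le m$ on $B$. Lemma 1 yields the upper bound. For the lower bound, exchange the two states and use the set $\{u:s^\circ_u<\overline s_u\}$. □

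We define the radius

$$\rho_v:=\frac12\max\Bigl\{\overline\pi_u-\underline\pi_u+\sum_{e\in P}(\overline y_e-\underline y_e)\ :\ u\in F,\ P\text{ a path from }v\text{ to }u\Bigr\}.$$

**Theorem 1.** *Choose $m=(\underline\pi+\overline\pi)/2$ and $y^\circ=(\underline y+\overline y)/2$. Then every feasible state satisfies $|\pi_v-\pi^\circ_v|\le\rho_v$ for all $v\in V$. Consequently, either the set-point state satisfies*

$$\underline\pi_v-\rho_v\le\pi^\circ_v\le\overline\pi_v+\rho_v\qquad\forall\,v\in V,\tag{4.3}$$

*or no feasible state exists.*

*Proof:* A feasible state has $|m_u-\pi_u|\le(\overline\pi_u-\underline\pi_u)/2$ and $|y^\circ_e-y_e|\le(\overline y_e-\underline y_e)/2$. Insert these bounds into Lemma 2. □

A node that violates (4.3) thus certifies infeasibility for all nominations and settings at once. The certificate remains valid if flow bounds are added, or if $\rho_v$ is replaced by an upper bound. For instance, one may sum over all arcs instead of a path.

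### 4.3 The Factor Two

For a passive network and $m=0$, problem (4.1) is the program of Maugis with interval constraints.

**Theorem 2.** *In a passive network, every set-point state for $m=0$ satisfies*

$$\|\pi^\circ\|_\infty\le\sigma^*\le\operatorname{spr}(\pi^\circ)\le2\sigma^*.$$

*If moreover $\Phi_e(0)=0$ for all arcs, and $\underline s\le0$ or $\overline s\ge0$, then $\operatorname{spr}(\pi^\circ)=\sigma^*$.*

*Proof:* Let $\pi$ attain (3.2). Lemma 2 gives $\pi_v-\pi_{u'}\le\pi^\circ_v\le\pi_v-\pi_u$, hence $|\pi^\circ_v|\le\sigma^*$. The other inequalities follow because the set-point state is admissible and $\operatorname{spr}(\pi^\circ)\le2\|\pi^\circ\|_\infty$.

In the rigid case, the second claim follows from (3.3). Otherwise suppose $\underline s\le0$ and let $U:=\{v:\pi^\circ_v>0\}$. By (4.2) we have $s^\circ=\underline s\le0$ on $U$, and $U\ne V$ because $\sum_v\underline s_v<0$. If $U$ were nonempty, every arc between $U$ and its complement would carry positive flow out of $U$, which contradicts (3.1b). Hence $\pi^\circ\le0$ and $\operatorname{spr}(\pi^\circ)\le\|\pi^\circ\|_\infty\le\sigma^*$. The case $\overline s\ge0$ is symmetric. □

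**Theorem 3.** *Fix a rational $k\ge0$. Given a passive network with laws $\alpha_eq|q|^k$, rational data, and a rational $0<\varepsilon<1$, one can compute a rational nomination within the intervals whose spread is at most $(2+\varepsilon)\sigma^*$. The running time is polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof:* If all intervals contain zero, return $s=0$. Otherwise some interval has distance $a>0$ from zero. Every admissible state then has an arc with $|q_e|\ge a/|E|$, so

$$\sigma^*\ge\alpha_{\min}(a/|E|)^{k+1}.\tag{4.4}$$

Flow runs from higher to lower potential and is therefore acyclic. Hence $|q_e|\le S:=\sum_v\max\{|\underline s_v|,|\overline s_v|\}$ in every admissible state. Add these bounds to (4.1), whose objective is $f(q)=\sum_e\alpha_e|q_e|^{k+2}/(k+2)$. By Section 2.1 we find a rational solution $(\hat q,\hat s)$ with $f(\hat q)\le f(q^\circ)+\eta$, and we return $\hat s$.

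The physical flow $q$ of $\hat s$ minimizes $f$ for this nomination, so $f(q)\le f(\hat q)$. Clarkson's inequality for the exponent $k+2\ge2$ and the optimality of $q^\circ$ give

$$f\Bigl(\frac{q-q^\circ}2\Bigr)\le\frac{f(q)+f(q^\circ)}2-f\Bigl(\frac{q+q^\circ}2\Bigr)\le\frac\eta2.$$

Thus $\|q-q^\circ\|_\infty\le2((k+2)\eta/\alpha_{\min})^{1/(k+2)}$. Summing potential losses along paths shows that the two spreads differ by at most $|V|(k+1)\alpha_{\max}S^k\|q-q^\circ\|_\infty$. By (4.4), some $\eta$ of polynomial encoding length makes this at most $\varepsilon\sigma^*$. Theorem 2 completes the proof. □

The same estimate holds for $\hat q$. The spread of a given nomination can therefore also be evaluated to any precision in polynomial time.

## 5 Optimality of the Factor Two

Throughout this section, $\Phi$ is a fixed odd law that is not linear, and $\varphi:=\Phi^{-1}$. A *pipe* is a passive arc with law $\Phi$. Its orientation is irrelevant. In a network of pipes, (3.1) reads
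$$s_v=\sum_{w}\varphi(\pi_v-\pi_w),$$
with one term for each pipe $vw$ at $v$.

### 5.1 From a Biased Mean to the Maximum

For $b\in\mathbb R$, let $g(x,x')$ be the unique solution $g$ of

$$\varphi(g+b-x)+\varphi(g+b-x')=2\varphi(b).\tag{5.1}$$

The function $g$ is symmetric and nondecreasing in both arguments. It satisfies $g(x,x)=x$ and $g(x+t,x'+t)=g(x,x')+t$. It follows that $g$ lies between its arguments and is nonexpansive in the maximum norm.

**Lemma 3.** *There are $b\in\mathbb R$ and a rational $\tau>0$ such that $g(x,x')>(x+x')/2$ whenever $0<|x-x'|\le\tau$.*

*Proof:* An odd convex function is also concave, and hence linear. So $\varphi$ is not convex. Thus there are a compact interval and an affine function $\ell$ such that $\varphi-\ell$ vanishes at both ends and has a positive maximum in between.

Let $b$ be the largest maximizer. It is an interior point, so there is a rational $\tau>0$ with
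$$\varphi(b+t)+\varphi(b-t)<2\varphi(b)\qquad\text{for }0<t\le\tau/2.$$
Taking $t=|x-x'|/2$ shows that the left-hand side of (5.1) is too small at $g=(x+x')/2$. □

We fix $b$ and $\tau$. The bias of $g$ may be tiny, and we control it only for nearby arguments. We therefore first smooth the two inputs by averaging and then apply $g$ many times.

For positive integers $W$ and $D$, put $T:=W^2+D$. The *triangle* with inputs $x,x'$ is the array $u^t_j$, where $0\le t\le T$ and $0\le j\le T-t$, given by

$$u^0_j=\begin{cases}x,&j\le T/2,\\ x',&j>T/2,\end{cases}\qquad u^t_j=\begin{cases}\tfrac12(u^{t-1}_j+u^{t-1}_{j+1}),&1\le t\le W^2,\\ g(u^{t-1}_j,u^{t-1}_{j+1}),&W^2<t\le T.\end{cases}$$

All its entries lie between $x$ and $x'$.

**Lemma 4.** *Let $0<\varepsilon<1$. For every sufficiently large $W$ there is a $D$ such that*

$$u^T_0\ge\max\{x,x'\}-\varepsilon W\tau\qquad\text{whenever }|x-x'|\le W\tau.$$

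*Proof:* In row $0$ at most one pair of neighbors differs. Hence neighbors in row $W^2$ differ by at most
$$W\tau\cdot2^{-W^2}\max_i\binom{W^2}{i}\le\tau.$$
Since $g$ is nonexpansive, the same bound holds in all later rows.

Put $L:=\lceil2/\sqrt\varepsilon\,\rceil$ and $\eta:=\varepsilon\tau/L$. The difference $g(a,a')-(a+a')/2$ is a continuous function of $|a-a'|$. By Lemma 3 it is nonnegative on $[0,\tau]$, and on $[\eta,\tau]$ it is at least $\tau/(2K)$ for some integer $K\ge1$. It is therefore at least $(|a-a'|-\eta)/(2K)$ on all of $[0,\tau]$. For both choices of $p=\frac12\pm\frac1{2K}$ we obtain

$$g(a,a')\ge(1-p)\,a+p\,a'-\frac\eta{2K}\qquad\text{if }|a-a'|\le\tau.\tag{5.2}$$

Note that $K$ does not depend on $W$. Let $W\ge KL$ and $D:=KLW\le W^2$. Take the plus sign in $p$ if $x'\ge x$, and the minus sign otherwise. Let $J$ be a sum of independent Bernoulli variables, $W^2$ of them with parameter $1/2$ and $D$ of them with parameter $p$. Applying (5.2) row by row gives

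$$u^T_0\ge\mathbb E\,[u^0_J]-\frac{D\eta}{2K}=\mathbb E\,[u^0_J]-\frac{\varepsilon W\tau}2.$$

We have $\mathbb EJ=T/2\pm LW/2$ and $\operatorname{Var}J\le T/4\le W^2/2$. By Chebyshev's inequality, $u^0_J\ne\max\{x,x'\}$ has probability at most $2/L^2\le\varepsilon/2$. Thus $\mathbb E\,[u^0_J]\ge\max\{x,x'\}-\varepsilon W\tau/2$, and the claim follows. □

### 5.2 Realization by Identical Pipes

A *circuit* is a connected acyclic directed graph whose nodes are inputs and gates. The gates are numbered $1,\dots,n$ in topological order. Gate $i$ has one or two incoming arcs and a constant $c_i$. Given values at the inputs, the value $z_i$ of gate $i$ is defined by

$$\sum_{\text{arcs }(a,i)}\varphi(z_i-z_a)=c_i.$$

We need three kinds of gates.

- One incoming arc and $c_i=\varphi(t)$ give a shift by $t$.
- Two incoming arcs and $c_i=0$ give the average, since $\varphi$ is odd.
- Two incoming arcs and $c_i=2\varphi(b)$ give $g+b$. A subsequent shift by $-b$ gives $g$.

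In a pipe network a node is also influenced by its successors. The next lemma makes this influence small.

**Lemma 5.** *Let a circuit and $\Lambda,\theta>0$ be given. One can replace each arc by a bundle of parallel pipes, and assign an integer injection $s_i$ to each gate, such that the following holds. For all input values of spread at most $\Lambda$, there is a unique state with these values as potentials at the inputs and with the injections $s_i$ at the gates. It satisfies $|\pi_i-z_i|\le\theta$ for all gates $i$.*

*Proof:* For any bundles and injections, a state is obtained by minimizing the coercive convex function
$$\sum_{\text{pipes }vw}\int_0^{\pi_v-\pi_w}\varphi(t)\,\mathrm dt-\sum_is_i\pi_i$$
over the potentials of the gates. It is unique by (3.4).

The gate values are nondecreasing in the inputs and commute with a common shift. Hence there is a constant $C$ that bounds all differences $|z_a-z_{a'}|$ for inputs of spread at most $\Lambda$. Put
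$$h:=\theta/n,\qquad\mu:=\min_{|t|\le C}\bigl(\varphi(t+h)-\varphi(t)\bigr)>0.$$
Since $\varphi$ is odd, also $\varphi(t)-\varphi(t-h)\ge\mu$ for $|t|\le C$. Choose positive integers $M_n,\dots,M_1$, in this order, with

$$M_i\,\mu\ge1+2\varphi(C+\theta)\sum_{j>i}M_j.$$

Replace each arc into gate $i$ by $M_i$ pipes, and put $s_i:=\lfloor M_ic_i\rfloor$.

Define potentials $\pi^\pm$ by the given values at the inputs and by $\pi^\pm_i:=z_i\pm ih$ at the gates. Let $s^\pm$ be the injections that they induce. Under $\pi^+$, gate $i$ sends at least $M_i(c_i+\mu)$ to its predecessors. Under $\pi^-$ it sends at most $M_i(c_i-\mu)$ to them. In both cases the flow to its successors has absolute value at most $2\varphi(C+\theta)\sum_{j>i}M_j$. Therefore
$$s^-_i\le M_ic_i-1\le s_i\le M_ic_i+1\le s^+_i.$$
Now (3.4), with $B$ the set of inputs, yields $\pi^-\le\pi\le\pi^+$. □

**Lemma 6.** *For every $0<\varepsilon<1$ there are a rational $R\ge\Phi(2)/\varepsilon$ and a planar pipe network $\Gamma^+$ with the following properties. It has three input nodes on a common face, integer injections at all other nodes, and a distinguished node $o$, the probe. For all input potentials $x\in\mathbb R^3$ with $\operatorname{spr}(x)\le2R$, its unique state satisfies*

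$$|\pi_o-(\max_ix_i-R)|\le\varepsilon R,$$

*and all other potentials lie in $[\min_ix_i-\varepsilon R,\ \max_ix_i+\varepsilon R]$.*

*Proof:* Apply Lemma 4 with $\varepsilon/8$ and put $R:=W\tau/2$. Take $W$ so large that $|b|\le\varepsilon R/2$ and $\Phi(2)\le\varepsilon R$.

Feed $x_1$ and $x_2$ into one triangle, and feed its last entry and $x_3$ into a second one. Each triangle loses at most $\varepsilon R/4$, so the last entry of the second is within $\varepsilon R/2$ of $\max_ix_i$. The probe shifts this entry by $-R$. Every other gate value lies within $|b|$ of the interval spanned by the inputs. Lemma 5 with $\Lambda=2R$ and $\theta=\varepsilon R/2$ gives the stated bounds.

For planarity, draw $u^t_j$ at the point $(j+t/2,\,t)$. Row $0$ lies on the boundary and is merged into two input nodes along two consecutive blocks. Splitting an entry into a gate and a subsequent shift creates no crossing. Thus a triangle is planar, with both inputs and the last entry on its outer face. The two triangles share only one node, so all three inputs can be placed on one face. The probe and the parallel pipes preserve this. □

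Let $\Gamma^-$ arise from $\Gamma^+$ by negating all injections. As $\varphi$ is odd, it has the same properties, except that its probe is within $\varepsilon R$ of $\min_ix_i+R$. Both networks and the number $R$ depend only on $\Phi$ and $\varepsilon$. They are constants in the reductions below, so $\Phi$ need not be computable.

### 5.3 The Threshold

**Theorem 4.** *Let $\Phi$ be any odd nonlinear law and let $1<c<2$. Given an instance and a rational $A>0$, it is NP-hard to distinguish $\sigma^*\le A$ from $\sigma^*\ge cA$. This holds for passive planar networks in which all arcs have the law $\Phi$ and all interval bounds are integers of polynomial magnitude. If $\Phi$ grows at most polynomially, the networks can also be required to be simple and of maximum degree three.*

*Proof:* Apply Lemma 6 with a small rational $\varepsilon$, and take a formula as in Section 2.2. Create one node for each variable. For each positive clause add a copy of $\Gamma^+$, and for each negative clause a copy of $\Gamma^-$. Identify the inputs of each copy with the nodes of its variables.

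Choose an integer $Q\ge1$, linear in the number of clauses, with the following property: whenever all variable nodes have potential $0$ or $R$, the total flow from any one of them into the clause networks lies in $[-Q,Q]$. To each variable node attach a new exit with fixed demand $Q$, using $Q$ parallel pipes. The potential of this exit is that of the variable node minus $\Phi(1)$. Give each variable node the interval $[0,2Q]$, and keep all other injections fixed.

The network is connected and has polynomial size. It is planar, because each clause network has its three inputs on one face and may be reflected to match their cyclic order. Every choice of potentials $0$ or $R$ at the variable nodes extends to an admissible state. We claim the following.

**(Y)** If the formula is satisfiable, some admissible state has all potentials in $[-\varepsilon R,(1+\varepsilon)R]$, and those of the variable nodes in $\{0,R\}$.

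**(N)** If it is unsatisfiable, every state with the prescribed injections outside the variable nodes has spread at least $2(1-\varepsilon)R$.

For (Y), give true variables the potential $R$ and false variables the potential $0$. In a positive clause the largest input is $R$, so the probe is within $\varepsilon R$ of $0$. In a negative clause the smallest input is $0$, so the probe is within $\varepsilon R$ of $R$. The other nodes are covered by Lemma 6 and by $\Phi(1)\le\varepsilon R$.

For (N), suppose that a state has spread less than $2(1-\varepsilon)R$. Then there is a number $t$ with $|\pi_v-t|<(1-\varepsilon)R$ for all $v$, and Lemma 6 applies to every clause. A positive clause with inputs $x$ satisfies
$$\max_ix_i-R+\varepsilon R\ \ge\ \pi_o\ >\ t-(1-\varepsilon)R,$$
so $\max_ix_i>t$. Likewise, a negative clause satisfies $\min_ix_i<t$. Declaring a variable true exactly if its potential exceeds $t$ therefore satisfies the formula. This proves (N).

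The ratio $2(1-\varepsilon)/(1+2\varepsilon)$ of the two bounds tends to $2$ as $\varepsilon\to0$, which proves the first assertion.

It remains to reduce the degrees. Let $E$ be the arc set constructed so far. Replace each node by a path with one copy of the node per incident pipe, in the order given by the embedding. The first copy receives the injection interval. Then replace each pipe of $E$ by a chain of $N$ pipes. All other nodes have injection zero. The new network is planar and simple, and has maximum degree three.

Let $S$ be a polynomial bound on $\|s\|_1$ over the intervals. Flows are acyclic and hence bounded by $S$. The potentials of the copies of one node therefore differ by at most $|E|\Phi(S)$. By the growth assumption, this is at most a polynomially bounded integer $Z$.

Take an admissible state of the new network, with potentials $\pi'$. Let $\hat\pi_v$ be the potential of the first copy of $v$, divided by $N$. Together with the flows in the chains, $\hat\pi$ forms a state of the old network with the same nomination and with $|y_e|\le2Z/N$. By (3.3), its spread is within $2|E|Z/N$ of the spread of the passive state for this nomination. It is also within $2Z/N$ of $\operatorname{spr}(\pi')/N$.

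For $N\ge2(|E|+1)Z/(\varepsilon R)$, the new optimum divided by $N$ is thus within $\varepsilon R$ of the old one. The gap still tends to $2$. □

For power laws, Theorems 3 and 4 can be read as a statement on capacity. Multiplying all intervals by $\lambda>0$ multiplies $\sigma^*$ by $\lambda^{k+1}$. If $\sigma^*>0$ and all nodes share a potential range of length $w>0$, the largest feasible multiplier is $(w/\sigma^*)^{1/(k+1)}$. For rational $k>0$, its approximation threshold is therefore $2^{1/(k+1)}$. For gas this is $\sqrt2$.

### 5.4 Continuous Active Elements

By (Y) and (N), the radius in Theorem 1 cannot be reduced by a constant factor for passive networks, unless P = NP. The same is true if compressors are the only source of freedom.

**Theorem 5.** *Let $\Phi$ be any odd nonlinear law and let $0<c<1$. Consider rigid instances whose active elements are compressors and whose laws have the form $\Phi(q/n_e)$ with positive integers $n_e$. It is NP-hard to distinguish the following two cases.*

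1. *There is a feasible state with nonnegative flow through all compressors.*
2. *Every admissible state violates a bound at some node $v$ by at least $c\rho_v>0$.*

*Proof:* Take the network from the proof of Theorem 4, before the degree reduction. Give all its nodes the potential bounds $[-\varepsilon R,(1+\varepsilon)R]$, and fix the injections of the variable nodes to zero. Add a node $r$ with $\underline\pi_r=\overline\pi_r=0$ and with the injection that balances the nomination. Join $r$ to each variable node by a compressor with law $\Phi(q/Q)$ and range $[-(1+\varepsilon)R,0]$.

Then $F=\{r\}$. Every path from a node $v\ne r$ to $r$ contains exactly one compressor, so $\rho_v=(1+\varepsilon)R/2$.

If the formula is satisfiable, take the state from (Y) and let each compressor carry the former injection $q_e\in[0,2Q]$ of its variable node $v$. The required setting $y_e=-\pi_v-\Phi(q_e/Q)$ is in range because $\Phi(2)\le\varepsilon R$.

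If the formula is unsatisfiable, (N) shows that some node $v\ne r$ violates a bound by at least $(1-4\varepsilon)R/2$. This exceeds $c\rho_v$ for small $\varepsilon$. □

## 6 Slack in the Potential-Flow Coupling

Consider a passive network with a fixed nomination $s$. Without flow bounds, the third relaxation of [5] is

$$\kappa^*:=\min\bigl\{\|y\|_1:(q,\pi,y,s)\text{ is a state},\ \underline\pi\le\pi\le\overline\pi\bigr\}.\tag{6.1}$$

Here $y$ is an unrestricted slack vector.

**Theorem 6.** *(a) For arbitrary laws, the solution of (4.1) yields a solution of (6.1) with value at most $|E|\kappa^*$.*

*(b) Let $\Phi$ be any odd nonlinear law and let $0<\beta<1$. For laws of the form $\Phi(q/n_e)$ with positive integers $n_e$, and a given rational $A>0$, it is NP-hard to distinguish $\kappa^*\le A$ from $\kappa^*\ge|E|^{1-\beta}A$.*

*Proof:* (a) Shift $\pi^\circ$ so that its largest bound violation $\nu$ is as small as possible. Let $(q,\pi,y,s)$ be optimal for (6.1). By (3.3), some shift of $\pi^\circ$ is within $\kappa^*/2$ of $\pi$ at all nodes, so $2\nu\le\kappa^*$. Now keep the flow $q^\circ$ and move each potential to the nearest point within its bounds. This needs a slack of at most $2\nu$ on each arc.

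(b) Take a formula as in Section 2.2 with $\ell$ variables and clauses in total, and repeat each clause $N$ times. Build the network of Theorem 5 with $\varepsilon=1/8$, and make the compressors passive. The construction does not need planarity. We have $|E|\le CN\ell^2$ for a constant $C\ge1$.

If the formula is satisfiable, the former compressor settings serve as slack. Hence $\kappa^*\le A:=2\ell R$.

Suppose that it is unsatisfiable, and take any solution of (6.1). The potentials of the variable nodes have spread at most $2R$. Call a variable true if its potential exceeds $R/2$. Some clause is violated. We treat a positive clause, the other case being symmetric.

Its inputs are at most $R/2$. Without slack, these inputs would put its probe at a potential of at most $-R/2+\varepsilon R=-3R/8$. The actual potential is at least $-R/8$. Apply (3.4) to one copy of the clause network, with $B$ the set of its inputs. It shows that the slack inside this copy is at least $R/4$. The $N$ copies share no arcs, so
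$$\kappa^*\ge\frac{NR}4=\frac N{8\ell}\,A.$$
Choose a polynomially bounded $N$ with $N^\beta\ge8C\ell^3$. Then $N/(8\ell)\ge C\ell^2N^{1-\beta}\ge|E|^{1-\beta}$. □

## 7 Conclusions

For interval nominations in passive networks without flow bounds, one convex program finds a potential range within a factor two of the optimum. Its solution is a steady state of local set-point control. Unless P = NP, no polynomial-time method approximates the optimum within a smaller constant, for any odd nonlinear pipe law, and planarity does not help. The same program gives a certificate of infeasibility for continuous additive active elements, with an optimal constant.

These are worst-case statements. The networks of Lemma 6 have constant size, but the constant is large, and we have made no numerical experiments. On a given instance, Theorem 2 provides the computable guarantee $\operatorname{spr}(\pi^\circ)/\|\pi^\circ\|_\infty$, which can be smaller than two. We have not determined the threshold when the potential bounds are kept exact and the violation of the nomination intervals is measured in the $\ell_1$-norm.

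## References

1. M. de Berg and A. Khosravi. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry & Applications*, 22(3):187–205, 2012.
2. P. Börner, M. Klimm, A. Lutz, M. E. Pfetsch, M. Skutella, and L. Strubberg. Valid cuts for the design of potential-based flow networks. arXiv:2503.22327, 2025.
3. M. Collins, L. Cooper, R. Helgason, J. Kennington, and L. LeBlanc. Solving the pipe network analysis problem using optimization techniques. *Management Science*, 24(7):747–760, 1978.
4. M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton-Jacobi equations. *Mathematics of Computation*, 43:1–19, 1984.
5. A. Fügenschuh and J. Humpola. A unified view on relaxations for a nonlinear network flow problem. ZIB-Report 13-31, Zuse Institute Berlin, 2013.
6. M. Groß, M. E. Pfetsch, L. Schewe, M. Schmidt, and M. Skutella. Algorithmic results for potential-based flows: Easy and hard cases. *Networks*, 73(3):306–324, 2019.
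7. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
8. J. G. Llorente, J. J. Manfredi, and J.-M. Wu. $p$-harmonic measure is not additive on null sets. *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze (5)*, 4(2):357–373, 2005.
9. J. J. Maugis. Etude de réseaux de transport et de distribution de fluide. *RAIRO Operations Research*, 11(2):243–248, 1977.
10. M. E. Pfetsch, M. Schmidt, M. Skutella, and J. Thürauf. Potential-based flows: An overview. Preprint, Optimization Online, 2026.
11. B. Scellier and S. Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063.
12. J. Thürauf. Deciding the feasibility of a booking in the European gas market is coNP-hard. *Annals of Operations Research*, 318:591–618, 2022.
13. M. Vuffray, S. Misra, and M. Chertkov. Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows. arXiv:1504.00910, 2015.
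14. H. J. van Waarde, B. Scellier, and E. T. Nguyen. Target-clamped contrastive learning in nonlinear resistive networks with monotone elements. arXiv:2611.24162, 2026.
15. D. H. Wolaver. Proof in graph theory of the "no gain" property of resistor networks. *IEEE Transactions on Circuit Theory*, 17(3):436–437, 1970.
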